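# Meta-Learning with the Fewest Tasks: The Exact Gain of Task Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Task interpolation enlarges a small pool of meta-training tasks by mixing pairs of them. Its existing theory treats it as a regularizer and does not say how many real tasks the mixed ones replace. We answer this question for a meta-learner of unrestricted capacity, on regression tasks from an unknown smooth $k$-dimensional family in any ambient dimension. Mixing $m\le k$ tasks at a time makes $T$ real tasks worth $T^{\kappa_m}$ real tasks, up to constant factors, where $\kappa_m=2\big(1-\binom km/\binom{2k}m\big)$. Pairs are thus worth at least $T^{3/2}$ tasks, and mixing $k+1$ tasks is worth $T^2$. These rates are minimax optimal: no augmentation that builds each episode from $m$ tasks does better, and no meta-learning algorithm of any kind improves on $T^2$. The upper bounds extend to classification and to general smooth task families. For worst-case task distributions, the gain from mixing $o(k)$ tasks vanishes as $k$ grows, whereas a three-task rule with one subtraction keeps the exponent $3/2$.

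## 1 Introduction

A meta-learner trained on few tasks tends to memorize them, and collecting more tasks is often the hardest part of applying meta-learning. Yao, Zhang and Finn (2022) proposed to manufacture the missing tasks. Their method, meta-learning with task interpolation (MLTI), trains on mixtures of two real tasks. They argued that this fills the gaps in the task distribution, which augmenting each task separately cannot do, and their experiments support this view.

The available theory explains a different effect. Yao et al. (2022) and Lee et al. (2022) expand the interpolated loss, find a data-dependent penalty, and bound the Rademacher complexity of the penalized class. This reduces the constant in a square-root generalization bound. It does not change the dependence on the number of tasks, and it gives no lower bound for competing methods. It therefore leaves open how many real tasks interpolation replaces, and whether another way of making tasks could replace more.

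We study these questions where memorization is most severe: the meta-learner has unrestricted capacity and minimizes its training loss exactly. Its error on a new task is then governed by the distance to the nearest interpolated task, and we determine the order of this distance. For $T$ real tasks from a smooth $k$-dimensional family, the results are as follows.

| Tasks mixed per episode | Excess risk | Equivalent number of real tasks | Minimax optimal among |
|---|---|---|---|
| $1$ (vanilla) | $T^{-2/k}$ | $T$ | all single-task augmentations |
| $2$ (MLTI) | $T^{-2\kappa_2/k}$ | $T^{(3k-1)/(2k-1)}$ | all two-task augmentations |
| $m$ | $T^{-2\kappa_m/k}$ | $T^{\kappa_m}$, with $\kappa_m\ge 2-2^{1-m}$ | all $m$-task augmentations |
| $k+1$ | $T^{-4/k}$ | $T^2$ | all meta-learning algorithms |

The contributions are as follows. (1) We prove matching upper and lower bounds on the risk of task interpolation of every order, with constants free of the ambient dimension. (2) We show that linear interpolation is optimal among all augmentations of the same order, and that order $k+1$ is optimal among all algorithms. (3) For arbitrary task distributions, we show that a gain in the exponent that persists as $k$ grows requires mixing $\Omega(k)$ tasks, while three tasks suffice if one may be subtracted.

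## 2 Preliminaries

**Problem statement.** A task has a latent parameter $u\in U=[0,1]^k$. We write $|\cdot|$ for the Euclidean norm. A differentiable map $\Phi:U\to\mathbb R^D$ is an *$L$-smooth family* if, for all $u,v\in U$,
$$L^{-1}|u-v|\le|\Phi(u)-\Phi(v)|\le L|u-v|,\qquad \|\nabla\Phi(u)-\nabla\Phi(v)\|_{\rm op}\le L|u-v|.$$
Task $u$ is the regression problem $P_a$ with $a=\Phi(u)$. Its examples satisfy $x\sim N(0,I_D)$ and $y\mid x\sim N(\langle a,x\rangle,1)$.

The meta-training parameters $u_1,\dots,u_T$ and the meta-testing parameter $u$ are i.i.d. from a distribution $\pi$. We call $\pi$ *regular* if it has a bounded density that is continuous almost everywhere. The learner knows neither $\Phi$ nor $\pi$, and never sees a latent parameter. It may draw unlimited examples from each meta-training task $a_i=\Phi(u_i)$, so tasks are the scarce resource.

**Meta-learners and risk.** An episode consists of $n\ge2$ examples from one task. A meta-learner is a probability model $M$ for episodes, and its excess risk on the new task is
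$$\mathcal R(M)=\tfrac1n\,\mathrm{KL}\big(P_a^{\otimes n}\,\|\,M\big).$$
Suppose that under $M$ each input is $N(0,I_D)$ independently of the past. By the chain rule, $\mathcal R(M)$ is then the excess log-loss on a query label, averaged over support sets of sizes $0,\dots,n-1$. Every algorithm that outputs predictive distributions for labels defines such an $M$.

**Meta-training.** Over all models, the expected log-loss on meta-training episodes is minimized by the law of those episodes. We take this minimizer as the trained meta-learner. Without augmentation it is $T^{-1}\sum_iP_{a_i}^{\otimes n}$, which treats every new task as one of the old ones.

Constants $c,C>0$ may change from line to line. They may depend on fixed parameters such as $k,m,L$, but never on $T$, $n$, $D$ or the particular $\Phi$.

## 3 Task Interpolation of Order $m$

We first define the class of methods against which interpolation will be compared.

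**Definition 1 (order-$m$ augmentation).** *For each tuple $I\in[T]^m$, an arbitrary generator maps the parent tasks $(a_i)_{i\in I}$ to a law $M_I$ on episodes. Tuples are sampled with probabilities $p_I$, which may depend on all meta-training tasks. The trained meta-learner is $M=\sum_Ip_IM_I$.*

Label noise and within-task mixup have order one. Order two includes extrapolation, fixed nonlinear mixing rules, and any rule for choosing partners. If a generator distorts the input law, $\mathcal R$ also charges for that distortion.

Task interpolation of order $m$ draws $I=(i_1,\dots,i_m)$ uniformly and $\lambda\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ once per episode, for a fixed $\alpha>0$. We write $\widehat M_m$ for the trained meta-learner. The case $m=1$ is vanilla meta-training, and $m=2$ is MLTI at the input layer.

**Interpolating label-sharing tasks.** In the regression model, each example is built from independent examples $(x_j,y_j)\sim P_{a_{i_j}}$ as
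$$(\tilde x,\tilde y)=\frac1{|\lambda|}\sum_{j=1}^m\lambda_j(x_j,y_j).\tag{1}$$
The division by $|\lambda|$ is our one change to MLTI, and it restores the input law. It has no effect if episodes are normalized, say by the norm of their first input. By data processing, our upper bounds therefore also hold for normalized episodes of the unmodified rule.

**Interpolating non-label-sharing tasks.** In $N$-way classification, $\Phi(u)$ lists the class means $\mu_1(u),\dots,\mu_N(u)$. The label $r$ is uniform and $x\mid r\sim N(\mu_r(u),I)$. We randomly permute the classes of each parent and mix examples of corresponding classes with weights $\lambda$. We then add $N(0,(1-|\lambda|^2)I)$ noise to restore the within-class variance. The excess classification log-loss is at most $\mathcal R$, by the chain rule.

**Interpolating general tasks.** For data of any type, one can take each example from parent $j$ with probability $\lambda_j$. Here we assume that the task densities are bounded below with respect to a probability measure, and that $u\mapsto p_u\in L^2$ has a bounded Lipschitz derivative.

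All three rules are controlled by one quantity.

**Definition 2 (interpolation gap).** *For a tuple $I$ and a probability vector $w$, let*
$$G(I,w)=\Big|\sum_jw_j(u_{i_j}-u)\Big|+\sum_jw_j|u_{i_j}-u|^2,\qquad \Delta_m=\min_{I,w}G(I,w).$$

The first term measures how well the parents average to the new task. The second is the price of using distant parents.

## 4 Theoretical Analysis

We state the results for regression with rule (1). Every upper bound on $\mathcal R(\widehat M_m)$ also holds for the other two rules. Proofs are in Appendix A. Define
$$\kappa_m=2\left(1-\frac{\binom km}{\binom{2k}m}\right)\quad(m\le k),\qquad \kappa_m=2\quad(m>k).$$
Then $\kappa_1=1$ and $\kappa_2=\frac{3k-1}{2k-1}$. Moreover $\kappa_m\ge2-2^{1-m}$, with equality in the limit $k\to\infty$.

### 4.1 The Exact Rate of Task Interpolation

We begin with a lemma that converts the gap into risk.

**Lemma 1.** *For every $L$-smooth family and all $u,u_1,\dots,u_T\in U$,*
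$$c\,\Delta_m^2-C\frac{\log(nT)}n\le\mathcal R(\widehat M_m)\le C\,\Delta_m^2+C\frac{\log(nT)}n .$$

The next lemma says exactly how much interpolation densifies the tasks.

**Lemma 2.** *Let $\pi$ be regular and $\delta\in(0,1)$. There are $c,C>0$, depending on $k,m,\pi,\delta$, such that for all large $T$, with probability at least $1-\delta$,*
$$c\,T^{-\kappa_m/k}\le\Delta_m\le C\,T^{-\kappa_m/k}.$$

Substituting Lemma 2 into Lemma 1 gives the first main result.

**Theorem 1.** *Let $\pi$ be regular and $\delta\in(0,1)$. There are $c,C>0$, depending on $k,m,L,\alpha,\pi,\delta$, such that the following holds for $T\ge C$ and $n\ge CT^{2\kappa_m/k}\log T$. For every $L$-smooth family in any dimension $D$, with probability at least $1-\delta$ over the meta-training and meta-testing tasks,*
$$c\,T^{-2\kappa_m/k}\le\mathcal R(\widehat M_m)\le C\,T^{-2\kappa_m/k}.$$

Thus interpolation with $T$ real tasks has the same risk, up to constants, as vanilla meta-training with $T^{\kappa_m}$ real tasks. Both bounds hold for each smooth family.

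The exponent $3/2$ has a simple explanation when $k$ is large. The nearest real task misses the new one by $r=T^{-1/k}$. A second parent at distance $\sigma$, with weight $r/\sigma$, can cancel this error at a second-order cost of $r\sigma$. There are $(\sigma/r)^k$ candidates, and the best of them has the required direction up to an angle of about $r/\sigma$. The remaining error is $r^2/\sigma$. Choosing $\sigma=\sqrt r$ balances the two terms at $r^{3/2}$.

The useful pairs are therefore lopsided, and this is necessary. If $k\ge2$ and the weights of a pair stay bounded away from $0$ and $1$, the exponent is at most $\frac{4k}{3k-1}<\kappa_2$ (Appendix A.5).

### 4.2 Optimality of Task Interpolation

Linear mixing of randomly chosen parents is a crude way to make tasks. Nevertheless, its rate cannot be improved.

**Theorem 2.** *Let $\pi$ be uniform and $\delta\in(0,1)$. There are $L=L(k)$ and $c,C>0$, depending on $k,m,\delta$, such that the following holds for $T\ge C$ and $D\ge n+CT^2$.*

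*(a) Let $n\ge CT^{2\kappa_m/k}\log T$. For every order-$m$ augmentation there is an $L$-smooth family on which $\mathcal R(M)\ge c\,T^{-2\kappa_m/k}$ with probability at least $1-\delta$.*

*(b) Let $n\ge CT^{4/k}\log T$. For every algorithm that maps the $T$ meta-training tasks to a meta-learner $M$, there is an $L$-smooth family on which $\mathcal R(M)\ge c\,T^{-4/k}$ with probability at least $1-\delta$.*

Both bounds match Theorem 1 up to constants. With $m=1$, part (a) gives a quantitative form of the claim that motivated MLTI: to match the worst-case risk of MLTI with $T$ tasks, every single-task augmentation needs at least of order $T^{3/2}$ tasks. With $m=2$, it shows that MLTI is an optimal pairwise rule. Part (b) also covers learned task generators and meta-learners with any inductive bias.

### 4.3 Task Interpolation under Arbitrary Task Distributions

We now drop the regularity of $\pi$. For comparison, let $\widehat M_{\rm an}$ be the meta-learner trained on the *task analogies* $P_{a_i+a_j-a_l}$, with $(i,j,l)$ uniform in $[T]^3$.

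**Theorem 3.** *Let $\delta\in(0,1)$. The following hold for every $L$-smooth family, with constants independent of $\pi$ and $\delta$.*

*(a) For $m\le k+1$ and every $\pi$, with probability at least $1-\delta$,*
$$\mathcal R(\widehat M_m)\le C(\delta T)^{-2/(k-(m-1)/2)}+C\log(nT)/n.$$

*(b) Suppose $k'=k-2\sqrt{km}-1>0$. For every $T$ there is a $\pi$ such that, with probability at least $1/2$,*
$$\mathcal R(\widehat M_m)\ge c\,T^{-2/k'}-C\log(nT)/n.$$

*(c) For every $\pi$, with probability at least $1-\delta$,*
$$\mathcal R(\widehat M_{\rm an})\le C(\delta T)^{-3/k}+3\log(T)/n.$$

By (a), order $k+1$ attains the optimal rate $T^{-4/k}$ with no assumption on $\pi$. By (a) and (b), the worst-case counterpart of $\kappa_m$ tends to $1$ as $k\to\infty$ if and only if $m=o(k)$. Part (c) shows that this obstruction comes from the positivity of the weights.

## 5 Related Work

Task augmentation was introduced to counter memorization in meta-learning (Yin et al., 2020). Early methods perturb tasks individually (Rajendran et al., 2020; Ni et al., 2021; Yao et al., 2021). Yao et al. (2022) mix across tasks, and Lee et al. (2022) learn the mixing function. Both analyze the induced regularizer, whereas we determine the dependence on the number of tasks.

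Our vanilla learner is the discrete-prior Bayes predictor that Raventós et al. (2023) found transformers to imitate at low task diversity. The theory of shared linear representations (Du et al., 2021; Tripuraneni et al., 2021) pays for the dimension of the linear span of the tasks, which can be $D$ for a curved family. Shi et al. (2026) give generalization bounds for transformers under nonlinear low-dimensional task geometry.

The closest geometric results concern manifold estimation, where the minimax Hausdorff error is $(\log T/T)^{2/k}$ (Genovese et al., 2012; Kim and Zhou, 2015). Divol (2021) attains this rate with local simplices on $k+1$ sample points, for densities bounded below. The endpoint $\kappa_{k+1}=2$ is the counterpart of those results. To our knowledge, the exponents for $2\le m\le k$, their optimality among all $m$-parent generators, and the contrast in Theorem 3 are new.

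Several tools are classical. Lemma 1 combines the resolvability bound (Barron, 1998) with affinities to convex sets of laws (Le Cam, 1986). Theorem 3(a) adapts the counting argument of Dudley (1974) for convex bodies. Theorem 3(b) applies the strict-convexity idea of Behrend (1946) at many scales; Bhowmick and Gottwald (2026) use a different digit construction with quadratic corrections to avoid nearly collinear triples in the plane. Theorem 3(c) localizes the pigeonhole bound for Sidon sets (Erdős and Turán, 1941). Ruzsa (1993) studies the corresponding contrast for linear equations in the integers, and Hariharan and Girshick (2017) use analogies to generate few-shot examples.

## 6 Conclusion

We determined how many real tasks interpolation replaces. On smooth regression families, order-$m$ interpolation turns $T$ tasks into the equivalent of $T^{\kappa_m}$, no method of the same order does better, and $T^2$ is the limit for all methods.

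The results concern exact minimizers with unlimited data per meta-training task, and the constants depend on $k$. They do not describe gradient training of a finite network. The lower bounds are proved only for regression, and the exact worst-case exponent between Theorem 3(a) and 3(b) remains open.

## References

- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- A. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*, 1998.
- F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
- K. Bhowmick and K. K. Gottwald. On the Motzkin–Schmidt strip problem. arXiv:2612.09811, 2026.
- V. Divol. Minimax adaptive estimation in manifold inference. *Electron. J. Stat.*, 2021.
- S. Du, W. Hu, S. Kakade, J. Lee and Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.
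- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.*, 1941.
- C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.*, 2012.
- B. Hariharan and R. Girshick. Low-shot visual recognition by shrinking and hallucinating features. *ICCV*, 2017.
- A. Kim and H. Zhou. Tight minimax rates for manifold estimation under Hausdorff loss. *Electron. J. Stat.*, 2015.
- L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- S. Lee, B. Andreis, K. Kawaguchi, J. Lee and S. J. Hwang. Set-based meta-interpolation for few-task meta-learning. *NeurIPS*, 2022.
- R. Ni, M. Goldblum, A. Sharaf, K. Kong and T. Goldstein. Data augmentation for meta-learning. *ICML*, 2021.
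- J. Rajendran, A. Irpan and E. Jang. Meta-learning requires meta-augmentation. *NeurIPS*, 2020.
- A. Raventós, M. Paul, F. Chen and S. Ganguli. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. *NeurIPS*, 2023.
- I. Ruzsa. Solving a linear equation in a set of integers I. *Acta Arith.*, 1993.
- Z. Shi, R. Lai, A. Cloninger and W. Liao. Transformers as cross-task learners: shared structure drives sample efficiency in in-context learning. arXiv:2609.29060, 2026.
- N. Tripuraneni, C. Jin and M. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.
- H. Yao et al. Improving generalization in meta-learning via task augmentation. *ICML*, 2021.
- H. Yao, L. Zhang and C. Finn. Meta-learning with fewer tasks through task interpolation. *ICLR*, 2022.
- M. Yin, G. Tucker, M. Zhou, S. Levine and C. Finn. Meta-learning without memorization. *ICLR*, 2020.

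## Appendix A: Proofs

Let $\mathrm{BC}(P,Q)=\int\sqrt{dP\,dQ}$ be the Hellinger affinity. Jensen's inequality and subadditivity of the square root give, for any probabilities $p_i$,
$$\mathrm{KL}(P\|Q)\ge-2\log\mathrm{BC}(P,Q),\qquad \mathrm{BC}\Big(P,\sum_ip_iQ_i\Big)\le\sum_i\mathrm{BC}(P,Q_i).\tag{2}$$

### A.1 Proof of Lemma 1

**The interpolated task.** Put $w_j=\lambda_j^2/|\lambda|^2$. The example (1) is a centered Gaussian vector whose covariance is the $w$-average of the parents' covariances. Its law $Q_{I,w}$ is therefore
$$x\sim N(0,I_D),\qquad y\mid x\sim N(\langle\bar a,x\rangle,1+v),$$
where $\bar a=\sum_jw_ja_{i_j}$ and $v=\sum_jw_j|a_{i_j}-\bar a|^2$. With $d=|\bar a-a|$, Gaussian integration gives
$$\mathrm{KL}(P_a\|Q_{I,w})=\tfrac12\Big[\log(1+v)+\frac{d^2-v}{1+v}\Big]\le\frac{d^2}2+\frac{v^2}4,\qquad \mathrm{BC}(P_a,Q_{I,w})^2=\frac{2\sqrt{1+v}}{2+v+d^2/2}.\tag{3}$$

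Let $b=\sum_jw_j(u_{i_j}-u)$ and $S=\sum_jw_j|u_{i_j}-u|^2$, so that $G=|b|+S$. Smoothness gives
$$|\bar a-a-\nabla\Phi(u)b|\le LS/2,\qquad L^{-2}S\le\sum_jw_j|a_{i_j}-a|^2=v+d^2\le L^2S.$$
The singular values of $\nabla\Phi(u)$ lie in $[L^{-1},L]$, and $d,v\le C$. Hence $cG\le d+v\le CG$, and (3) yields
$$\mathrm{KL}(P_a\|Q_{I,w})\le CG^2,\qquad \mathrm{BC}(P_a,Q_{I,w})\le1-cG^2.\tag{4}$$

**Upper bound.** Let $(I,w^*)$ attain $\Delta_m$. The map $\lambda\mapsto w$ is a Lipschitz bijection of the simplex, and $G$ is Lipschitz in $w$. So $G\le\Delta_m+C/n$ on a ball of radius $1/n$ in the simplex of $\lambda$. Such a ball has Dirichlet probability at least $cn^{-C}$.

Thus $\widehat M_m\ge cT^{-m}n^{-C}M'$, where $M'$ is a mixture of the laws $Q_{I,w}^{\otimes n}$ over this ball. Convexity of KL and (4) give
$$n\mathcal R(\widehat M_m)\le C\log(nT)+Cn(\Delta_m+C/n)^2.$$

This argument uses only the first inequality in (4), which also holds for the other two rules with $w=\lambda$. In classification, the class permutations are correctly aligned with probability at least $(N!)^{-m}$, and then
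$$\mathrm{KL}=\frac1{2N}\Big|\sum_jw_j\Phi(u_{i_j})-\Phi(u)\Big|^2\le CG^2.$$
For general tasks, $\mathrm{KL}\le\chi^2\le C\|\sum_jw_jp_{u_{i_j}}-p_u\|_{L^2}^2\le CG^2$.

**Lower bound.** Partition the pairs $(I,w)$ into at most $C(nT)^m$ cells, on each of which $I$ is fixed and $w$ varies by at most $1/n$. Within a cell, $\bar a$ and $v$ vary by at most $C/n$, so any two tasks are within Hellinger distance $C/n$. Hellinger balls are convex. By (4), every mixture $\bar Q$ of tasks from one cell therefore satisfies
$$\mathrm{BC}(P_a,\bar Q)\le1-c\Delta_m^2+C/n.$$

Let $M'$ be the episode law conditioned on a cell. Under $M'$, the law of each example given the earlier ones is such a mixture. Integrating out the examples from last to first gives
$$\mathrm{BC}(P_a^{\otimes n},M')\le(1-c\Delta_m^2+C/n)^n\le Ce^{-cn\Delta_m^2}.$$
Summing over cells and applying (2) completes the proof. ∎

### A.2 Proof of Lemma 2

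For $m>k$, the upper bound follows from $\Delta_m\le\Delta_{k+1}$ and inequality (11), which is proved independently in Appendix A.4. The lower bound follows from $\Delta_m\ge\min_i|u_i-u|^2$ and $\Pr(\min_i|u_i-u|\le r)\le CTr^k$.

Assume from now on that $m\le k$. Condition on $u$ and translate it to the origin.

**Scales.** For $1\le j\le m$, define
$$\theta_j=\prod_{i=j}^{m-1}\frac{k-i}{2k-i},\qquad \varepsilon=T^{-\kappa_m/k},\qquad \sigma_j=T^{-(1-\theta_j)/k},\qquad e_j=\varepsilon/\sigma_j.$$
Since $\theta_1=2-\kappa_m$ and $\theta_m=1$, we have $e_1=T^{-1/k}$, $e_m=\varepsilon$, $\sigma_m=1$ and $e_1^2\le\varepsilon$. For $j<m$, the quantities $\sigma_j$, $e_{j+1}/e_j$ and $e_1/\sigma_j$ tend to zero as $T\to\infty$. The identity $(k-j)(\theta_{j+1}-\theta_j)=k\theta_j$ gives
$$T\sigma_j^k\,(e_{j+1}/e_j)^{k-j}=1.\tag{5}$$

**Adding one parent.** Any $m$ distinct training points $\xi_1,\dots,\xi_m$ are almost surely linearly independent. Let $z_j$ be the point of the affine hull of $\xi_1,\dots,\xi_j$ nearest to the origin. Put $h_j=|z_j|$ and $V_j=\mathrm{span}\{\xi_i-\xi_1:i\le j\}$. Write
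$$\xi_{j+1}=z_j+v-t\,z_j/h_j+q,\qquad v\in V_j,\quad t\in\mathbb R,\quad q\perp\xi_1,\dots,\xi_j.$$
These are orthogonal coordinates, and $q$ ranges over a space of dimension $k-j$. Projecting along the new direction $q-tz_j/h_j$ gives
$$z_{j+1}=z_j+\frac{h_jt}{t^2+|q|^2}\,(q-tz_j/h_j),\qquad h_{j+1}=\frac{h_j|q|}{\sqrt{t^2+|q|^2}}.\tag{6}$$

#### A.2.1 Upper bound

Almost surely, $u$ is an interior point at which the density $f$ of $\pi$ is continuous and positive. Fix $K\ge1$, and form $m$ disjoint groups of $\lfloor T/m\rfloor$ training points. Choose $\xi_1$ from the first group with $|\xi_1|\le Ke_1$. Given $\xi_1,\dots,\xi_j$, choose $\xi_{j+1}$ from group $j+1$ with
$$|v|\le K\sigma_j,\qquad K\sigma_j\le t\le2K\sigma_j,\qquad |q|\le K\sigma_j\,e_{j+1}/e_j.$$
By (6), $h_{j+1}\le h_je_{j+1}/e_j$. Hence $h_j\le Ke_j$ and $|\xi_{j+1}|\le5K\sigma_j$.

By (5), each search region has volume at least $cK^k/T$, and the regions shrink to the origin. For large $T$, all choices therefore succeed except with probability $m\exp(-cf(u)K^k)$.

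Write $z_m=\sum_iw_i\xi_i$ with $\sum_iw_i=1$. We check that the weights are positive. For $i\ge2$, the vectors $(\xi_i-\xi_1)/(K\sigma_{i-1})$ have norm at most $6$, and each is at distance at least $1$ from the span of its predecessors. Consequently, the coefficient of $\xi_i-\xi_1$ in any $z\in V_m$ has absolute value at most $C|z|/(K\sigma_{i-1})$.

Now $w_i$ is this coefficient for $z=(z_i-\xi_1)+(z_m-z_i)$. By (6), the first summand contributes between $h_{i-1}/(4K\sigma_{i-1})$ and $h_{i-1}/(K\sigma_{i-1})$. The second summand has norm at most $h_i=o(h_{i-1})$. For large $T$ it follows that
$$0<w_i\le2e_{i-1}/\sigma_{i-1}=o(1)\qquad(i\ge2),$$
and so $w_1>0$ as well. Therefore
$$\Delta_m\le h_m+|\xi_1|^2+\sum_{i\ge2}w_i|\xi_i|^2\le K\varepsilon+K^2e_1^2+50K^2\sum_{j<m}e_j\sigma_j\le CK^2\varepsilon.$$
Integrating over $u$ with Fatou's lemma,
$$\limsup_{T\to\infty}\Pr(\Delta_m>CK^2\varepsilon)\le m\,\mathbb E\,e^{-cf(u)K^k}.$$
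The right side tends to zero as $K\to\infty$.

#### A.2.2 Lower bound

Order any $m$ distinct training points by their norms $\rho_1\le\dots\le\rho_m$, and set $\rho_{m+1}=1$. With $g(t)=t/(1+|\log_2t|)$, define
$$\Psi=\max_{1\le j\le m}\ \frac{h_j}{e_j}\,g\Big(\frac{\rho_{j+1}}{\sigma_j}\Big).$$
The logarithm in $g$ is needed only for Theorem 2.

**Lemma 3.** *Suppose $\pi$ has a bounded density. There is $\zeta>0$ such that, for all $\ell\ge1$ and uniformly in $u$ and $T$, the probability that some $m$ training points have $\Psi\le2^{-\ell}$ is at most $C\ell^{km}2^{-\zeta\ell}$.*

*Proof.* Let $\eta=2^{-\ell}$ and consider a tuple with $\Psi\le\eta$. Then $h_m\le\eta\varepsilon$. Let $b_j$ be the least number in $\{\eta\varepsilon,2\eta\varepsilon,4\eta\varepsilon,\dots\}$ that is at least $h_j$. We call $b_1\ge\dots\ge b_m=\eta\varepsilon$ the *pattern* of the tuple. Put $s_j=\log_2(b_j/e_j)$, so that $s_m=-\ell$, and put $S=\ell+\max_j|s_j|$.

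*Step 1: the probability of one pattern.* The first point has $|\xi_1|\le b_1$, an event of probability at most $Cb_1^k$. Suppose $\xi_1,\dots,\xi_j$ are consistent with the ordering, the pattern and the constraints imposed by $\Psi\le\eta$. We claim that an independent point is a consistent choice of $\xi_{j+1}$ with probability at most
$$CS^k\Big(\frac{\eta\varepsilon}{b_j}\Big)^k\Big(\frac{b_{j+1}}{b_j}\Big)^{k-j}.\tag{7}$$

This is trivial if $b_j=\eta\varepsilon$. Otherwise $h_j>b_j/2$, so $g(\rho_{j+1}/\sigma_j)\le2^{1-\ell-s_j}$. Since $g(t)\le2^x$ implies $t\le C(1+|x|)2^x$, we obtain
$$\rho_{j+1}\le R:=CS\,\eta\varepsilon/b_j.$$
Also $\sqrt{t^2+|q|^2}\le|\xi_{j+1}-\xi_1|\le2R$, so (6) gives $|q|\le4Rb_{j+1}/b_j$. The admissible region thus has volume at most $CR^j(Rb_{j+1}/b_j)^{k-j}$, which proves (7).

By (5) and (7), the expected number of consistent $j$-tuples is at most $CS^{km}2^{\nu_j}$, where
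$$\nu_1=ks_1,\qquad \nu_{j+1}-\nu_j=-k\ell-(2k-j)s_j+(k-j)s_{j+1}.\tag{8}$$
A consistent $m$-tuple contains a consistent $j$-tuple for every $j$. Hence the pattern occurs with probability at most $CS^{km}2^{\min_j\nu_j}$.

*Step 2: eliminating the pattern.* Set $c_1=1$, $c_{m+1}=0$, and
$$c_{j+1}=c_j\,\frac{k-j+1}{2k-j}\qquad(j<m).$$
The numbers $\gamma_j=c_j-c_{j+1}$ are positive, since $j<m$ forces $k\ge2$, and they sum to one. With $\nu_0=0$, summation by parts gives $\sum_j\gamma_j\nu_j=\sum_jc_j(\nu_j-\nu_{j-1})$. By (8), the coefficients of $s_1,\dots,s_{m-1}$ in this sum vanish. Hence
$$\sum_j\gamma_j\nu_j=-\zeta\ell,\qquad \zeta=k\sum_{j=2}^mc_j+(k-m+1)c_m>0.$$

*Step 3: summing over patterns.* Put $x_j=\nu_j+\zeta\ell$, $X=\max_j|x_j|$ and $\gamma=\min_j\gamma_j$. Since $\sum_j\gamma_jx_j=0$, we have $\min_jx_j\le-\gamma X$.

The system (8) is triangular in $s_1,\dots,s_m$, with diagonal entries $k-j+1\ge1$. It follows that $S\le C(\ell+X)$. It also follows that if two patterns first differ at index $j$, their values of $x_j$ differ by at least one. So the vector $(\lfloor x_j\rfloor)_j\in\mathbb Z^m$ determines the pattern. The total probability is at most
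$$C2^{-\zeta\ell}\sum_{p\in\mathbb Z^m}(\ell+\|p\|_\infty)^{km}\,2^{-\gamma\|p\|_\infty}\le C\ell^{km}2^{-\zeta\ell}.\qquad∎$$

It remains to compare $G$ with $\Psi$. By merging repeated parents and adding parents of weight zero, we may assume that the parents are distinct and ordered as above. For $i\le j$ we have $\langle z_j/h_j,\xi_i\rangle=h_j$. For $i>j$ this inner product is at least $h_j-2\rho_i$, because $h_j\le\rho_1\le\rho_i$. Thus
$$G\ge\Big\langle\frac{z_j}{h_j},\sum_iw_i\xi_i\Big\rangle\ge h_j-2\sum_{i>j}w_i\rho_i\ge h_j-\frac{2G}{\rho_{j+1}}.$$
Hence $h_j\rho_{j+1}\le(\sqrt k+2)G$ for every $j$. Since $g(t)\le t$ and $e_j\sigma_j=\varepsilon$, we get $G\ge c\varepsilon\Psi$. Lemma 3, with a large constant $\ell$, now completes the proof of Lemma 2. ∎

### A.3 Proof of Theorem 2

For $m>k$, part (a) follows from part (b). We prove (a) for $m\le k$ together with (b). In (b), we regard the algorithm as a single generator with parents $I=(1,\dots,T)$. Any internal randomness is conditioned on.

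**Step 1: a family that bends at every scale.** Fix a smooth function $\chi$ on $\mathbb R^k$ that equals $1$ for $|v|\le1/4$ and $0$ for $|v|\ge1/2$. For each dyadic $s\in[T^{-2/k}/2,1]$, let $\Gamma_s$ be a maximal $(s/4)$-separated subset of $U$. Define
$$\phi_s(v)=\Big(s^2\chi\big(\tfrac{v-p}s\big)\cdot\big(1,\tfrac{v-p}s\big)\Big)_{p\in\Gamma_s},\qquad \phi(v)=\big(v,(\beta_s\phi_s(v))_s\big).$$
For (a), take $\beta_s=\max_{j\le m}(1+|\log_2(s/\sigma_j)|)^{-1}$. For (b), take $\beta_s=1$ at the largest dyadic $s_0\le c_0T^{-1/k}$ and $\beta_s=0$ elsewhere, where $c_0$ is a small constant.

In both cases $\sum_s\beta_s^2\le C(k)$. Only $C(k)$ blocks of $\phi_s$ are nonzero near any point, so its first and second derivatives are bounded by $C(k)$. The first block of $\phi$ gives the lower Lipschitz bound. Hence $\phi$ is $L(k)$-smooth. It has at most $CT^2$ coordinates, and we pad it with zeros to dimension $D$.

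**Step 2: the new task is far from the span of any parents.** We show that, with probability at least $1-\delta/2$,
$$\mathrm{dist}\big(\phi(u),\mathrm{span}\{\phi(u_i):i\in I\}\big)\ge\tau\quad\text{for all }I,\tag{9}$$
where $\tau=cT^{-\kappa_m/k}$ in (a) and $\tau=cT^{-2/k}$ in (b). We take $c\le1$. If a function $F=\langle\psi,\phi\rangle$ vanishes at all the parents, the distance in (9) is at least $F(u)/|\psi|$.

For (b), with probability at least $1-Cc_0^k$, no training point is within $s_0$ of $u$. Choose $p\in\Gamma_{s_0}$ within $s_0/4$ of $u$ and let $F(v)=\chi((v-p)/s_0)$. Then $F$ vanishes at every training point, $F(u)=1$ and $|\psi|=s_0^{-2}$. This gives (9).

For (a), with probability at least $1-C/T$, no training point is within $T^{-2/k}$ of $u$. Enlarge $I$ to $m$ distinct parents and use the notation of Appendix A.2.2. Fix $j\le m$ and let $s$ be the largest dyadic number not exceeding $\min(1,\rho_{j+1})$. Then $c\rho_{j+1}\le s\le\rho_{j+1}$ and $h_j\le Cs$. Choose $p\in\Gamma_s$ within $s/4$ of $u$, and let
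$$F(v)=\chi\big(\tfrac{v-p}s\big)\,\big(h_j-\langle z_j/h_j,\,v-u\rangle\big).$$
The second factor vanishes at the $j$ nearest parents, and the first factor vanishes at the others. Moreover $F(u)=h_j$, and $F=\langle\psi,\phi\rangle$ with $|\psi|\le C/(\beta_ss)$. The distance is therefore at least
$$c\,h_j\beta_ss\ge c\,h_j\sigma_j\,g(\rho_{j+1}/\sigma_j).$$
Maximizing over $j$ gives the lower bound $c\varepsilon\Psi$, and Lemma 3 proves (9).

**Step 3: no generator can guess the missing direction.** Let $\Phi=O\phi$, where $O$ is a uniformly random orthogonal matrix. Fix latent parameters satisfying (9), fix $I$, and condition on $(a_i)_{i\in I}$. This determines $M_I$. The new task is
$$a=a_\parallel+\tau_I\omega,$$
where $a_\parallel$ and $\tau_I\ge\tau$ are fixed, and $\omega$ is uniform on the unit sphere of a subspace of dimension at least $D-T\ge n$.

Let $a'=a_\parallel+\tau_I\omega'$ be an independent copy. Cauchy–Schwarz gives
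$$\mathbb E\,\mathrm{BC}(P_a^{\otimes n},M_I)\le\Big(\int\big(\mathbb E\sqrt{dP_a^{\otimes n}}\big)^2\Big)^{1/2}=\big(\mathbb E\,\mathrm{BC}(P_a,P_{a'})^n\big)^{1/2}.$$
By (3), $\mathrm{BC}(P_a,P_{a'})=(1+|a-a'|^2/4)^{-1/2}$.

On the unit sphere of $\mathbb R^d$, the cap $\{\omega:\langle\omega,\omega'\rangle\ge1/2\}$ has probability at most $e^{-d/8}$ (Ball, 1997, Lemma 2.2). Outside this cap, $|a-a'|\ge\tau$. Since $\tau\le1$,
$$\mathbb E\,\mathrm{BC}(P_a^{\otimes n},M_I)\le\big(e^{-n\tau^2/10}+e^{-n/8}\big)^{1/2}\le\sqrt2\,e^{-n\tau^2/20}.$$

There are at most $T^m$ generators. By (2) and Markov's inequality,
$$\mathrm{BC}(P_a^{\otimes n},M)\le e^{-n\tau^2/40}\tag{10}$$
except with probability $\sqrt2\,T^me^{-n\tau^2/40}$. This is at most $\delta/2$ by the assumption on $n$. By (2), inequality (10) implies $\mathcal R(M)\ge\tau^2/20$.

The conclusion thus holds with probability at least $1-\delta$ for a random $O$, and hence for some fixed $O$. ∎

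### A.4 Proof of Theorem 3

**Part (a).** Let $j=m-1$. By Lemma 1 and the boundedness of $\Delta_m$, it suffices to prove that, for every $\pi$ and every $t\in(0,1]$,
$$\Pr(\Delta_m>t)\le\frac{C\,t^{-(k-j/2)}}{T+1}.\tag{11}$$
Among $T+1$ points, call one *isolated* if its gap with respect to the other $T$ exceeds $t$. By exchangeability, it suffices to show that at most $Ct^{-(k-j/2)}$ points are isolated.

Partition the last $k-j$ coordinates into $Ct^{-(k-j)}$ cells of diameter at most $t/4$. Within one cell, these coordinates contribute at most $t/2$ to $G$. Consider a cell containing at least two isolated points, which is impossible if $j=0$. Project its isolated points onto the first $j$ coordinates. Each projected point $x$ satisfies
$$\min_w\Big[\Big|\sum_yw_y(y-x)\Big|+\sum_yw_y|y-x|^2\Big]>t/2,$$
where $w$ ranges over probability vectors supported on at most $j+1$ of the other projected points.

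The restriction on the support can be dropped. Indeed, once $\sum_yw_y(y-x)$ is fixed, minimizing the second term is a linear program with $j+1$ equality constraints, which has a solution with at most $j+1$ nonzero entries.

Writing $|b|=\max_{|g|\le1}\langle g,b\rangle$ and applying the minimax theorem, we obtain $g_x$ with $|g_x|\le1$ and
$$\langle g_x,y-x\rangle+|y-x|^2>t/2\quad\text{for all other }y.$$
Add this inequality to the one with $x$ and $y$ exchanged, and put $F(x)=3x-g_x$. This gives
$$\langle F(y)-F(x),y-x\rangle>t+|y-x|^2\ge2\sqrt t\,|y-x|.$$
The points $F(x)$ are therefore $2\sqrt t$-separated in a bounded subset of $\mathbb R^j$. Each cell contains at most $Ct^{-j/2}$ isolated points, which proves (11).

**Part (b).** Let $\ell=\lceil\sqrt{km}\rceil$ and $d=k-\ell\ge1$. Let $B\ge2$ be the least integer with $B^{d\ell}\ge2T$, and put $b=2B$. For a word $s=(s_1,\dots,s_\ell)$ with $s_i\in\{0,\dots,B-1\}^d$, define
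$$Z_j(s)=\sum_{i\ge j}s_ib^{-i}\in\big[0,\tfrac12b^{1-j}\big]^d,\qquad f_j(s)=\frac{b^{j-1}}d\,|Z_j(s)|^2\in\big[0,\tfrac14b^{1-j}\big].$$
Let $\pi$ be uniform on the points $p(s)=(Z_1(s),f_1(s),\dots,f_\ell(s))\in U$. With probability at least $1/2$, the test word $s$ differs from every training word. We bound the gap on this event.

Say that $s'\ne s$ has *level* $i$ if the two words first differ at position $i$. Then $\xi=Z_1(s')-Z_1(s)$ satisfies $|\xi|\ge b^{-i}/2$. Define linear functionals of norm at most $2$ by
$$\Lambda_j(\xi,r_1,\dots,r_\ell)=r_j-\frac{2b^{j-1}}d\,\langle Z_j(s),\xi\rangle.$$
Their values at $p(s')-p(s)$ are as follows.

- If $i\ge j$, then $Z_j(s')-Z_j(s)=\xi$, so the value is $b^{j-1}|\xi|^2/d\ge0$.
- If $i=j$, this value is at least $|\xi|/(2db)$.
- If $i<j$, the value is at least $-b^{1-j}/4-|\xi|\ge-2|\xi|$.

Take any $m$ parents and weights, and let $t_j$ be the weighted sum of $|\xi|$ over the parents of level $j$. Their weighted mean displacement from $p(s)$ has norm at most $G$. Applying $\Lambda_j$ to it gives
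$$2G\ge\frac{t_j}{2db}-2\sum_{i<j}t_i,\qquad\text{that is,}\qquad t_j\le4db\Big(G+\sum_{i<j}t_i\Big).$$
So $G+\sum_{i\le j}t_i$ grows by a factor of at most $1+4db$ at each occupied level, and does not grow at the other levels. At most $m$ levels are occupied. Hence
$$\tfrac12b^{-\ell}\le\sum_jt_j\le(1+4db)^mG.$$
It follows that $\Delta_m\ge cb^{-(\ell+m)}\ge cT^{-(\ell+m)/(d\ell)}$. Finally,
$$\frac{d\ell}{\ell+m}\ge k-\ell-\frac{km}\ell\ge k',$$
so $\Delta_m\ge cT^{-1/k'}$. Lemma 1 gives the claim.

**Part (c).** Fix $t\in(0,1]$ and a large constant $C_0=C_0(k,L)$. Among $T+1$ tasks, call one isolated if its vector is farther than $C_0t$ from every analogy formed from the other tasks.

Partition $U$ into $Ct^{-2k/3}$ cells of diameter at most $t^{2/3}$. Within each cell, group the isolated points into disjoint pairs $(x,y)$, leaving at most one unpaired. Label each pair by the position of $y$ to precision $t^{1/3}$ and by $x-y$ to precision $t$. There are at most $Ct^{-k/3}\cdot t^{-k/3}$ labels.

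If two pairs $(x,y)$ and $(x',y')$ had the same label, smoothness would give
$$|\Phi(x)-\Phi(y)-\Phi(x')+\Phi(y')|\le C\big(t+t^{1/3}t^{2/3}+t^{4/3}\big)\le C_0t.$$
This contradicts the isolation of $x$. So at most $Ct^{-2k/3}$ points are isolated, and by exchangeability the test task is isolated with probability at most $Ct^{-2k/3}/(T+1)$.

Since $\widehat M_{\rm an}$ gives weight $T^{-3}$ to each analogy,
$$\mathcal R(\widehat M_{\rm an})\le\tfrac12\min_{i,j,l}|a-a_i-a_j+a_l|^2+\frac{3\log T}n.$$
Take $t=(C/(\delta T))^{3/(2k)}$. If this exceeds $1$, the claim follows because the family has bounded diameter. ∎

### A.5 Discussion of Balanced Weights

Let $m=2$ and $k\ge2$, and suppose both weights are bounded below by a positive constant. The lower bound of Lemma 1 holds, with the same proof, when $G$ is minimized over the allowed weights only.

Put $u$ at the origin and let $t\le1$. If $G\le t$ for two distinct parents, then $|\xi_1|\le C\sqrt t$, and $\xi_2$ lies within $Ct$ of a segment of length $C\sqrt t$ determined by $\xi_1$. If the two parents coincide, then $|\xi_1|\le t$. A union bound gives
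$$\Pr(\min G\le t)\le CT^2\,t^{k/2}\,t^{k-1/2}+CTt^k.$$
For $t=cT^{-4/(3k-1)}$ with $c$ small, this is at most $\delta$. Balanced pairs therefore have exponent at most $4k/(3k-1)$. This is smaller than $\kappa_2$, because $(3k-1)^2-4k(2k-1)=(k-1)^2>0$. ∎
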